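\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Pricing of Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist sells information to a buyer who must choose between an active action and a safe passive one. The payoff of the active action depends on an unknown state and is linear and non-decreasing in the buyer's private type. The type is independent of the state and has a positive continuous density on a compact interval. Liu, Shen and Xu (2021) found the revenue-optimal sequential mechanism for this model: a menu of threshold experiments whose thresholds are given by ironed virtual values. We give a short, self-contained proof of their theorem, including the payment formulas and the shapes of payments and buyer surplus, after correcting its statement in one degenerate boundary case. The proof splits the seller's problem into one posted-price problem for each state, and handles the theorem's three cases together.
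\end{abstract}

\section{Introduction}

A lender can approve an application or turn it down, and a credit bureau knows something about whether the loan will be repaid. How should the bureau sell what it knows, if it cannot tell how much the lender earns on a good loan? Two things separate this question from the sale of an ordinary good. The lender can act without buying anything, so his outside option depends on his private information. He is also free to buy a report meant for somebody else and then disregard its advice.

\citet{LSX} answered the question in the following model. An information \emph{buyer} (he) of type $t$ earns $0$ from a passive action and $\alpha(q)[t+\beta(q)]$ from an active one, where $\alpha\ge0$. Only the \emph{seller} (she) observes the state $q$, which is independent of $t$. The type distribution $F$ has a positive continuous density on a compact interval $T$, and $\beta(q)$ has no point masses. Their theorem says that it is optimal to charge an upfront price and then reveal whether $\beta(q)$ passes a type-dependent threshold. There are three cases, in which the threshold comes from an ironed \emph{lower}, \emph{upper} or \emph{mixed} virtual value. Their proof uses twelve lemmas and treats the cases separately. This paper gives a shorter one.

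\subsection*{Main Result}

We prove the theorem of Liu, Shen and Xu (Theorem~\ref{thm:main}) under their assumptions. In particular, $F$ need not be regular, and optimality is among all sequential mechanisms. We make one correction: on a degenerate set of instances where the first two cases overlap, only the second case's payment formula is valid (Remark~\ref{rem:boundary}).

The idea is to fix a state and ask which types act in it. Regard $k(q)=-\beta(q)$ as a cost, and suppose that the types who act are those above a cutoff $r(q)$. Up to a constant, each type then pays the weighted sum of the markups $r-k$ over the states in which he acts. With a multiplier $c\in[0,1]$ for the participation constraints, the best cutoff in each state solves
\begin{equation}\label{eq:monopoly}
\max_{x\in T}\;(x-k)\,\bigl(c-F(x)\bigr).
\end{equation}
For $c=1$ this is the problem of a monopolist who has cost $k$ and posts a price $x$.

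The proof consists of three short lemmas and one verification, and it invokes no theorem of mechanism design. The savings over the original argument are as follows.
\begin{itemize}
\item The upper bound on revenue involves neither virtual values nor ironing. It applies directly to the outcome of a sequential mechanism, so no reduction to one-round mechanisms, responsive experiments or non-negative payments is needed.
\item The monotonicity and non-negativity of payments are read off from the sign of the markup.
\item The constant $c$ of the mixed case exists because a limit of maximizers of \eqref{eq:monopoly} is a maximizer. This replaces an induction over ironing intervals and an $L^1$ continuity argument.
\item The three cases are the three ways to satisfy one complementary slackness condition.
\end{itemize}
The proof also shows that the optimal revenue equals
\[
\min_{c\in[0,1]}\ \mathbf{E}_q\Bigl[\alpha(q)\max_{x\in T}\,\bigl(x+\beta(q)\bigr)\bigl(c-F(x)\bigr)\Bigr].
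\]

\subsection*{Related Works}

\textbf{Selling information.} The theorem, and its extension to point masses in Section~\ref{sec:atoms}, are due to \citet{LSX}. Theirs is the only earlier proof that we know. Sequential mechanisms were introduced by \citet{BKP}, who showed that one round suffices under independence. Our imitation argument in Section~\ref{sec:space} is the observation underlying that result. \citet{ES} obtain a contract of similar form when the buyer's action is contractible. \citet{BBS}, \citet{Zhong} and \citet{KSY} study different models, in which the buyer's beliefs are private.

\textbf{Pricing unit by unit.} Choosing a cutoff type for each marginal unit is a classical method in nonlinear pricing \citep{GLS,Wilson}, and \citet{NS} used it to solve problems with bunching. We borrow this method, with states in the role of units. Virtual values, ironing and the envelope formula come from \citet{Myerson}, and their interpretation through monopoly pricing from \citet{BR}. The closest work in technique is \citet{Augias}. He connects the unit-by-unit method with the generalized ironing of \citet{Toikka} through the fact that concavification preserves a maximum. The first part of our Lemma~\ref{lem:iron} is an elementary instance of that connection. These general ironing theorems treat a one-dimensional allocation with a given objective. To use them here, one would still have to reduce experiments to such an allocation, find the multiplier, and rule out disobedience. Our reduction to thresholds is the exchange argument of \citet{NP}.

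\textbf{Type-dependent outside options.} Multipliers on participation constraints, and the generalized virtual values they produce, are standard in the theory of countervailing incentives \citep{LS,Jullien}. \citet{LW} iron weighted virtual types around an endogenous worst-off type in a partnership model. Our constant $c$ is a multiplier of this kind.

\section{Model and Problem Formulation}

\subsection{The Setup}

The buyer's type $t$ lies in $T=[t_1,t_2]$ and has distribution function $F$, with a continuous density $f>0$. The state $q$ lies in a measurable space $Q$, has distribution $G$, and is independent of $t$. The passive action pays $0$. The active action pays $v(q,t)=\alpha(q)[t+\beta(q)]$, where $\alpha\geq0$. Expected payoffs are finite, that is, $\alpha$ and $\alpha\beta$ are integrable. Until Section~\ref{sec:atoms}, the distribution of $\beta(q)$ has no point masses.

We absorb $\alpha$ into the measure by setting
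\[
k=-\beta,\qquad \mathrm{d}\mu=\alpha\dd G .
\]
Then $\mu$ is a finite measure on $Q$, the function $k$ is $\mu$-integrable, and $\mu(k=y)=0$ for every real $y$. The prior value of the active action is $v(t)=\int(t-k)\dd\mu$, which is non-decreasing in $t$. We write $(x)_+=\max\{x,0\}$.

\subsection{Mechanism Space}\label{sec:space}

A \emph{sequential mechanism} is a game with finitely many rounds, to which the seller commits. At each node, either the buyer makes a choice, or a transfer of either sign is made, or the seller sends a message drawn from a distribution that depends on the node and on $q$. The buyer may leave at any time, and he chooses his action afterwards.

A \emph{plan} for the buyer specifies all his choices, including when to leave and which action to take. Each type follows an optimal plan. Let $\pi_t(q)$ be the probability that the plan of type $t$ ends in the active action in state $q$, and let $p(t)$ be its expected total payment. We call $(\pi,p)$ the \emph{outcome} of the mechanism. Its \emph{revenue} is $\int p\dd F$.

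In a \emph{one-round mechanism} $(\pi,p)$, the buyer reports a type $t$ and pays $p(t)$. The seller then recommends the active action with probability $\pi_t(q)$, and the passive action otherwise. We call such a mechanism \emph{optimal} if two conditions hold: for every type it is an optimal plan to participate, report truthfully and obey; and no sequential mechanism has higher revenue.

\subsection{Constraints on Outcomes}

For any pair $(\pi,p)$, define the buyer's weighted probability of acting, his utility and his surplus by
\[
P_\pi(t)=\int\pi_t\dd\mu,\qquad u(t)=\int\pi_t\,(t-k)\dd\mu-p(t),\qquad s(t)=u(t)-\max\{0,v(t)\}.
\]
The outcome of every sequential mechanism satisfies, for all $t,t'\in T$,
\begin{align}
u(t)&\ \ge\ \int\pi_{t'}\,(t-k)\dd\mu-p(t')\ =\ u(t')+(t-t')P_\pi(t'), \tag{IC}\label{IC}\\
u(t)&\ \ge\ \max\{0,v(t)\}. \tag{IR}\label{IR}
\end{align}
Indeed, type $t$ can copy the whole plan of type $t'$. By independence he faces the same distribution of states, so he too pays $p(t')$ in expectation. This gives \eqref{IC}. He can also leave at once and take either action, which gives \eqref{IR}. We use nothing else about sequential mechanisms.

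\section{The Optimal Mechanism}

\begin{definition}[\textbf{Virtual Values and Ironing}]
For $c\in[0,1]$, the \emph{mixed virtual value} is
\[
\phi_c(t)=t-\frac{c-F(t)}{f(t)}.
\]
The \emph{lower} and \emph{upper} virtual values are $\underline\phi=\phi_1$ and $\overline\phi=\phi_0$, so that $\phi_c=c\underline\phi+(1-c)\overline\phi$. For $z\in[0,1]$ let $H_c(z)=\int_0^z\phi_c(F^{-1}(w))\dd w$. Let $L_c$ be the greatest convex function below $H_c$, namely
\[
L_c(z)=\min\bigl\{\gamma H_c(z')+(1-\gamma)H_c(z''):\ \gamma,z',z''\in[0,1],\ \gamma z'+(1-\gamma)z''=z\bigr\}.
\]
The \emph{ironed} virtual value is the non-decreasing function $\phi_c^+(t)=L_c'(F(t))$. For definiteness, $L_c'$ is the right derivative on $[0,1)$ and the left derivative at $1$.
\end{definition}

\begin{definition}[\textbf{Threshold Experiments}]
The experiments with threshold function $-\phi_c^+$ are
\[
\pi^c_t(q)=\one\{\beta(q)\ge-\phi_c^+(t)\}=\one\{k(q)\le\phi_c^+(t)\}.
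\]
\end{definition}

The cases of the theorem are described by the quantities
\[
Y(c)=\int_{t_1}^{t_2}P_{\pi^c}(x)\dd x,\qquad V_L=\max\{v(t_1),0\}+Y(1),\qquad V_H=\max\{v(t_1),0\}+Y(0).
\]

\begin{theorem}[\citealp{LSX}]\label{thm:main}
Every instance falls under at least one of the following cases.
\begin{enumerate}
\item If $v(t_2)\le V_L$ and $v(t_1)\le0$, let $\pi^*=\pi^1$ and
\begin{equation}\label{eq:pay1}
p^*(t)=\int\pi^*_t(q)\,v(q,t)\dd G(q)-\int_{t_1}^tP_{\pi^*}(x)\dd x.
\end{equation}
Then $(\pi^*,p^*)$ is optimal, and $p^*$ is non-decreasing on $T$.
\item If $v(t_2)\ge V_H$, let $\pi^*=\pi^0$ and
\begin{equation}\label{eq:pay2}
p^*(t)=\int\pi^*_t(q)\,v(q,t)\dd G(q)+\int_t^{t_2}P_{\pi^*}(x)\dd x-v(t_2).
\end{equation}
Then $(\pi^*,p^*)$ is optimal, and $p^*$ is non-increasing on $T$.
\item If $V_L<v(t_2)<V_H$, then some $c\in(0,1)$ satisfies $Y(c)=v(t_2)$. For any such $c$, let $\pi^*=\pi^c$ and define $p^*$ by \eqref{eq:pay1}. Then $(\pi^*,p^*)$ is optimal, and $p^*$ is non-decreasing where $F(t)\le c$ and non-increasing where $F(t)\ge c$.
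\end{enumerate}
In every case $p^*\ge0$. The surplus $s$ is convex and non-decreasing on the interval where $v(t)\le0$, and convex and non-increasing on the interval where $v(t)\ge0$.
\end{theorem}

\begin{remark}\label{rem:boundary}
The original statement omits the condition $v(t_1)\le0$ in Case~1. The condition is necessary, because \eqref{eq:pay1} gives $u(t_1)=0$, which violates \eqref{IR} whenever $v(t_1)>0$. It is also not automatic. Take $v(q,t)=t+q$, with $q$ uniform on $[0,1]$ and $t$ uniform on $[2,3]$. Then $V_L=V_H=v(t_2)=7/2$, and \eqref{eq:pay1} charges $5/2$ for an experiment that always recommends the active action. Adding the condition loses no instance, since we show that $v(t_1)>0$ always implies Case~2.
\end{remark}

\subsection{An Example}

The credit example of \citet{LSX} previews the proof. Let $v(q,t)=qt-2$, with $q$ uniform on $(0,1]$ and $t$ uniform on $[2,3]$. Here $k=2/q$ and $\mathrm{d}\mu=q\dd q$. Since $v(t_2)<0$, Case~1 applies and $c=1$.

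Problem \eqref{eq:monopoly} is to maximize $(x-k)(3-x)$. If $k<3$, the best price is $r=(3+k)/2$. Otherwise no sale is profitable. A type $t\ge5/2$ acts in the states where $r\le t$, that is, where $q\ge2/(2t-3)$. Adding up the markups in those states gives
\[
p^*(t)=\int_{2/(2t-3)}^1\frac{3-2/q}{2}\;q\dd q=-\frac14+\frac{4t-9}{(2t-3)^2},
\]
which agrees with their payment.

\section{Proof of the Main Theorem}

We first show that, for every $c\in[0,1]$, no mechanism earns more than
\[
B(c)=\int\max_{x\in T}\,(x-k)\bigl(c-F(x)\bigr)\dd\mu .
\]
We then show that the mechanism of the theorem earns $B(c)$ for its own value of $c$.

\subsection{Bounding the Revenue of Any Mechanism}

Say that $\pi$ has \emph{cutoff} $r:Q\to T$ if $\pi_t(q)=0$ for $t<r(q)$ and $\pi_t(q)=1$ for $t>r(q)$. Every rule $\pi_t=\one\{k\le y(t)\}$ with $y$ non-decreasing has a measurable cutoff, namely $r=t_1+\int_T(1-\pi_t)\dd t$.

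\begin{lemma}[\textbf{Payments as Markups}]\label{lem:markup}
Let $\pi$ have a measurable cutoff $r$, and put $D=\int(r-k)\dd\mu$. For a constant $b$, let
\begin{equation}\label{eq:envelope}
p(t)=\int\pi_t\,(t-k)\dd\mu-\int_{t_1}^tP_\pi(x)\dd x-b .
\end{equation}
Then, for all $t\in T$ and $c\in[0,1]$,
\begin{gather}
u(t)=b+\int(t-r)_+\dd\mu,\qquad u(t)-v(t)=(b-D)+\int(r-t)_+\dd\mu,\label{eq:u}\\
p(t)=\int\pi_t\,(r-k)\dd\mu-b=\int(1-\pi_t)(k-r)\dd\mu-(b-D),\label{eq:p}\\
\int p\dd F=\int(r-k)\bigl(c-F(r)\bigr)\dd\mu-cb-(1-c)(b-D).\label{eq:rev}
\end{gather}
\end{lemma}

\begin{proof}
In each state, $\int_{t_1}^t\pi_x\dd x=(t-r)_+=\pi_t\cdot(t-r)$. Integrating against $\mu$ gives the first formulas in \eqref{eq:u} and \eqref{eq:p}. The second formulas follow from $v(t)=D+\int(t-r)\dd\mu$ and the definition of $D$. Finally, $\int_T\pi_t\dd F(t)=1-F(r)$ in each state. So \eqref{eq:p} gives revenue $\int(r-k)(1-F(r))\dd\mu-b$, which rearranges to \eqref{eq:rev}.
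\end{proof}

\begin{lemma}[\textbf{Revenue Bound}]\label{lem:bound}
If $(\pi,p)$ satisfies \eqref{IC} and \eqref{IR}, then $\int p\dd F\le B(c)$ for every $c\in[0,1]$.
\end{lemma}

\begin{proof}
Applying \eqref{IC} in both directions gives
\[
(t-t')P_\pi(t')\le u(t)-u(t')\le(t-t')P_\pi(t).
\]
Hence $P_\pi$ is non-decreasing, and summing over ever finer partitions gives $u(t)=u(t_1)+\int_{t_1}^tP_\pi(x)\dd x$. That is, $p$ satisfies \eqref{eq:envelope} with $b=u(t_1)$.

We now move each type's action to the cheapest states. Since $k$ has no point masses, there is a least $y(t)\in[-\infty,\infty]$ with $\mu(k\le y(t))=P_\pi(t)$, and it is non-decreasing in $t$. So $\hat\pi_t=\one\{k\le y(t)\}$ has a cutoff $r$, and $P_{\hat\pi}=P_\pi$. Define $\hat p$ from $\hat\pi$ by \eqref{eq:envelope} with the same $b$, which leaves $u$ unchanged. Because $\int(\hat\pi_t-\pi_t)\dd\mu=0$,
\[
\hat p(t)-p(t)=\int(\hat\pi_t-\pi_t)(t-k)\dd\mu=\int(\hat\pi_t-\pi_t)\bigl(y(t)-k\bigr)\dd\mu\ \ge\ 0,
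\]
as the last integrand is non-negative in every state. (If $y(t)$ is infinite, then $P_\pi(t)$ is $0$ or $\mu(Q)$. In that case $\hat\pi_t=\pi_t$ holds $\mu$-almost everywhere and $\hat p(t)=p(t)$.)

Apply Lemma~\ref{lem:markup} to $(\hat\pi,\hat p)$. By \eqref{eq:u} and \eqref{IR}, we have $b=u(t_1)\ge0$ and $b-D=u(t_2)-v(t_2)\ge0$. So \eqref{eq:rev} gives $\int p\dd F\le\int\hat p\dd F\le B(c)$.
\end{proof}

\subsection{Deriving the Optimal Mechanism for All Three Cases}

Let $r_c(q)$ be the smallest maximizer of \eqref{eq:monopoly} at cost $k(q)$, and put $D(c)=\int(r_c-k)\dd\mu$. The next lemma is the only place where the ironing construction is used.

\begin{lemma}[\textbf{Cutoffs as Posted Prices}]\label{lem:iron}
Let $c\in[0,1]$ and $\tau=F^{-1}(c)$. Then:
\begin{enumerate}
\item $\pi^c$ has cutoff $r_c$ (in particular, $r_c$ is measurable);
\item $\phi_c^+(\tau)=\tau$;
\item $D(\cdot)$ is continuous at $c$.
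\end{enumerate}
\end{lemma}

\begin{proof}
(1) The derivative of $x(F(x)-c)$ is $\phi_c(x)f(x)$. So for every cost $\kappa\in\mathbb{R}$,
\begin{equation}\label{eq:H}
H_c(F(x))-\kappa F(x)=c(t_1-\kappa)-(x-\kappa)\bigl(c-F(x)\bigr).
\end{equation}
Let $\underline x$ and $\overline x$ be the smallest and largest maximizers of \eqref{eq:monopoly} at cost $\kappa$. By \eqref{eq:H}, $F(\underline x)$ and $F(\overline x)$ are the smallest and largest minimizers of $H_c(z)-\kappa z$. By the formula defining $L_c$, the convex function $L_c(z)-\kappa z$ has the same minimum value and attains it exactly on $[F(\underline x),F(\overline x)]$. Its slope is negative before this interval and positive after it, so
\begin{equation}\label{eq:signs}
\phi_c^+<\kappa\ \text{ on }[t_1,\underline x),\qquad \phi_c^+=\kappa\ \text{ on }(\underline x,\overline x),\qquad \phi_c^+>\kappa\ \text{ on }(\overline x,t_2].
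\end{equation}
Since $\phi_c^+$ is non-decreasing, taking $\kappa=k(q)$ proves (1).

(2) The product $(x-\tau)(c-F(x))$ is never positive, and it vanishes at $x=\tau$. By \eqref{eq:H}, $H_c$ therefore lies above the line of slope $\tau$ through $(c,H_c(c))$. The function $L_c$ is squeezed between this line and $H_c$. Since $H_c'(c)=\phi_c(\tau)=\tau$, we get $L_c'(c)=\tau$.

(3) By \eqref{eq:signs}, $\underline x<\overline x$ is possible only if $\kappa$ is the value of $\phi_c^+$ at a rational point. There are countably many such costs, so $r_c(q)$ is the only maximizer for $\mu$-almost every $q$. If $c_n\to c$, then by continuity every limit point of $r_{c_n}(q)$ is a maximizer for $c$. As $T$ is compact, $r_{c_n}\to r_c$ almost everywhere. Bounded convergence gives $D(c_n)\to D(c)$.
\end{proof}

For the rule $\pi^c$, the integral on the right of \eqref{eq:rev} is thus exactly $B(c)$. It remains to make the other two terms vanish and to check the buyer's incentives.

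\begin{proposition}\label{prop:verify}
Suppose that $c\in[0,1]$ and $b\in\mathbb{R}$ satisfy
\begin{equation}\label{eq:slack}
b\ge0,\qquad b\ge D(c),\qquad cb=(1-c)\bigl(b-D(c)\bigr)=0 .
\end{equation}
Then $\pi^c$ with the payment \eqref{eq:envelope} is optimal and earns $B(c)$. The payment is non-negative, non-decreasing where $F(t)\le c$, and non-increasing where $F(t)\ge c$. The surplus has the shape stated in Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Write $\pi=\pi^c$, $r=r_c$, $D=D(c)$ and $\tau=F^{-1}(c)$. Lemma~\ref{lem:markup} applies by Lemma~\ref{lem:iron}(1).

\emph{Surplus.} By \eqref{eq:u} and \eqref{eq:slack}, $u$ is non-negative, convex and non-decreasing, while $u-v$ is non-negative, convex and non-increasing. This proves \eqref{IR} and the claims about $s$.

\emph{Payments.} The price $\tau$ earns $0$ in \eqref{eq:monopoly}, so $(r-k)(c-F(r))\ge0$. This excludes both $r<k\le\tau$ and $\tau\le k<r$. Hence
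\[
r\ge k\ \text{ when }k\le\tau,\qquad r\le k\ \text{ when }k\ge\tau .
\]
By Lemma~\ref{lem:iron}(2), the markup $r-k$ is therefore non-negative in the states where type $\tau$ acts, and non-positive in the others. The set of states where type $t$ acts grows with $t$. So by \eqref{eq:p}, $p$ is non-decreasing on $[t_1,\tau]$ and non-increasing on $[\tau,t_2]$.

If $c>0$, then $b=0$ and the first formula in \eqref{eq:p} gives $p\ge0$ on $[t_1,\tau]$. If $c<1$, then $b=D$ and the second gives $p\ge0$ on $[\tau,t_2]$. This covers all of $T$, because $\tau=t_1$ when $c=0$ and $\tau=t_2$ when $c=1$.

\emph{Incentives.} Let type $t$ report $t'$. If he obeys the recommendation, then by \eqref{eq:p} he gets
\[
b+\int\pi_{t'}\,(t-r)\dd\mu\ \le\ b+\int(t-r)_+\dd\mu\ =\ u(t).
\]
His other pure responses are to act never, to act always, or to reverse the recommendation. Before payment, these are worth $0$, $v(t)$ and $\int(1-\pi_{t'})(t-k)\dd\mu$. With $y=\phi_c^+(t')$, the active action is recommended only where $k\le y$, and the passive action only where $k\ge y$. So reversing is worth at most $0$ if $t\le y$, and at most $v(t)$ if $t\ge y$. Since $p(t')\ge0$, all three responses give at most $\max\{0,v(t)\}\le u(t)$. The same bound applies to leaving before the recommendation. Thus it is optimal to participate, report truthfully and obey.

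\emph{Revenue.} By \eqref{eq:rev} and \eqref{eq:slack}, the revenue is $B(c)$. By Lemma~\ref{lem:bound}, no sequential mechanism earns more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi^c$ has cutoff $r_c$, we have $Y(c)=\int(t_2-r_c)\dd\mu=v(t_2)-D(c)$. With $m=\max\{v(t_1),0\}$, this gives
\[
v(t_2)-V_L=D(1)-m,\qquad v(t_2)-V_H=D(0)-m .
\]
Also $D(0)\ge v(t_1)$, because $r_0\ge t_1$. So $v(t_1)>0$ implies $D(0)\geq m$, which is Case~2. The three cases are therefore exhaustive, and $m=0$ in Cases~1 and~3. In each case we exhibit a solution of \eqref{eq:slack}.
\begin{enumerate}
\item Here $D(1)\le0$. Take $c=1$ and $b=0$.
\item Here $D(0)\ge m\geq 0$. Take $c=0$ and $b=D(0)=v(t_2)-Y(0)$.
\item Here $D(0)<0<D(1)$. By Lemma~\ref{lem:iron}(3), some $c\in(0,1)$ has $D(c)=0$, which is equivalent to $Y(c)=v(t_2)$. Take any such $c$, and $b=0$.
\end{enumerate}
The payment \eqref{eq:envelope} equals \eqref{eq:pay1} in Cases~1 and~3, and equals \eqref{eq:pay2} in Case~2. Proposition~\ref{prop:verify} now gives every claim.
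\end{proof}

The optimal revenue is at most $B(c)$ for every $c$, with equality for the $c$ chosen above. It therefore equals $\min_{c\in[0,1]}B(c)$, as stated in the introduction.

\section{Generalization to Point Masses}\label{sec:atoms}

In an appendix, \citet{LSX} allow point masses in $\beta$ by randomizing at the threshold. Our argument covers this extension as well.

\begin{proposition}
Allow $\beta(q)$ to have point masses, and keep all other assumptions. Theorem~\ref{thm:main} remains true with one change: in Case~3, its conclusions hold for
\[
\pi^*_t=\one\{k<\phi_c^+(t)\}+\lambda\,\one\{k=\phi_c^+(t)\}
\]
and the payment \eqref{eq:pay1}, for some $c,\lambda\in[0,1]$ with $\int_{t_1}^{t_2}P_{\pi^*}(x)\dd x=v(t_2)$.
\end{proposition}

\begin{proof}
The absence of point masses was used twice: to choose $y(t)$ in Lemma~\ref{lem:bound}, and in Lemma~\ref{lem:iron}(3). Append to the state an independent variable $\xi$, uniform on $[0,1]$, which the seller can draw herself.

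In Lemma~\ref{lem:bound}, let $y(t)$ be least with $\mu(k\le y(t))\ge P_\pi(t)$. Let $\hat\pi_t$ be the indicator of
\[
\{k<y(t)\}\cup\{k=y(t),\ \xi\le\ell(t)\},
\]
where $\ell(t)\in[0,1]$ is least such that this set has measure $P_\pi(t)$. These sets grow with $t$, so $\hat\pi$ has a cutoff, and the rest of that proof is unchanged. This settles the upper bound and Cases~1 and~2.

In Case~3, let $\overline r_c$ be the largest maximizer of \eqref{eq:monopoly}. By \eqref{eq:signs}, it is the cutoff of the rule $\one\{k<\phi_c^+(t)\}$. Put $\overline D(c)=\int(\overline r_c-k)\dd\mu\ge D(c)$. Limits of maximizers are maximizers, so $c_n\to c$ implies $r_c\le\liminf r_{c_n}$ and $\limsup\overline r_{c_n}\le\overline r_c$. By Fatou's lemma, the sets $\{c:D(c)\le0\}$ and $\{c:\overline D(c)\ge0\}$ are closed. They cover $[0,1]$ and contain $0$ and $1$ respectively, so they share a point $c$. Choose $\lambda\in[0,1]$ with $\lambda D(c)+(1-\lambda)\overline D(c)=0$.

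Implement $\pi^*$ by recommending the active action at a tie exactly when $\xi\le\lambda$. This rule has cutoff $r=r_c$ when $\xi\le\lambda$ and $r=\overline r_c$ otherwise. Hence $\int(r-k)\dd\mu=0$, which is equivalent to $\int_{t_1}^{t_2}P_{\pi^*}(x)\dd x=v(t_2)$. The cutoff maximizes \eqref{eq:monopoly} in every state. The active action is recommended only where $k\le\phi_c^+(t)$, and the passive action only where $k\ge\phi_c^+(t)$. These are the only properties of the rule used in the proof of Proposition~\ref{prop:verify}, so that proof applies with $b=D=0$.
\end{proof}

\citet{LSX} also sketch variants with convex payoffs and with correlation between type and state. Those are separate from their main theorem, and we do not treat them.

\end{document}
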